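\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbf}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\mpos}{\bm{\mu}_+}
\newcommand{\mneg}{\bm{\mu}_-}
\newcommand{\mb}{\bar{\bm{\mu}}}
\newcommand{\mD}{\bm{\mu}_\Delta}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bph}{\bm{\phi}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Guarded Minimally Informed Linear Discriminant Analysis: optimal label-free training from finite data and inexact priors}
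\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimally informed linear discriminant analysis (MILDA) recovers the LDA projection from unlabelled data and one prior statistic: a class average, the direction between the class averages, or the within-class covariance. Its guarantee requires the prior to match the data exactly. We extend this guarantee, for all three priors, to $N$ random samples in $D$ dimensions and a prior with relative error $\eta$. Suppose that the optimal Fisher ratio is $\lambda\geq1$ and that the classes have $k\geq4$ bounded moments, but are otherwise arbitrary. With either of the first two priors, MILDA can lose a fraction of order $\lambda(\eta^2+D/N)$ of the Fisher ratio, so it breaks down on well-separated classes. We give a polynomial-time estimator whose loss is at most of order $\min\{\lambda(\eta^2+D/N),\,D/N+\lambda^{2-k}\}$, and we prove that no label-free method has a better rate. We also find the optimal rate for the covariance prior, and for Fisher's unweighted objective on imbalanced, heteroscedastic classes. With an exact class average and the least favourable separation, the optimal loss is $(D/N)^{(k-2)/(k-1)}$, against $D/N$ with labels.
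\end{abstract}

\section{Introduction}
\label{sec:intro}
Given two classes, Linear Discriminant Analysis (LDA) selects the projection with the largest ratio of between-class to within-class variance \cite{Fisher}. This Fisher ratio makes sense whatever the shape of the classes, but its ingredients are normally estimated from labels.

One way to avoid labels is to assume a shape. For Gaussian classes, the projection can be found from kurtosis or skewness \cite{PP,RNV}. Wang, Yan and D\'iaz \cite{CURE} come within a logarithm of the supervised rate for balanced, elliptical, sub-Gaussian classes with positive excess kurtosis and a separation of constant order. Given a rough initial classifier, training on pseudo-labels is near-optimal for Gaussian classes with unknown covariance \cite{DDW}, and approaches the Bayes error for rotationally symmetric classes \cite{Frei}.

Heintz, Francart and Bertrand \cite{HFB} assume no shape. Their minimally informed LDA (MILDA) returns the LDA projection of an unlabelled dataset from any one of the following priors:
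\begin{itemize}
\item the \textbf{average of one class};
\item the \textbf{difference of the class averages}, up to scale;
\item the \textbf{within-class covariance}, up to scale.
\end{itemize}
This is an algebraic identity, in which the prior must equal the statistic of the very dataset being processed. Even a perfect model of the data source does not meet that requirement, because of sampling noise. Moreover, as observed in \cite{HFB}, the effect of a mismatch grows with the class separation. In beamforming this is known as signal self-cancellation \cite{Boroson}, and a classical remedy is to retrain on the receiver's own decisions \cite{SDY,FPB}. For classes of arbitrary shape, however, such pseudo-labels introduce a bias. To our knowledge, the best accuracy attainable from these priors has not been determined.

In this paper, we determine it up to constant factors. Let $\lambda\geq1$ be the optimal Fisher ratio, and measure a projection by the fraction of this ratio that it loses. Suppose that we have $N$ samples in dimension $D$, that the classes have $k\geq4$ bounded moments, and that one of the first two priors is known with relative error $\eta$. Then the optimal loss is of order
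\begin{equation}
\label{eq:headline}
\min\left\{\lambda\Big(\eta^2+\frac DN\Big),\ \frac DN+\lambda^{2-k}\right\}.
\end{equation}
The first term is the loss of MILDA. Thus MILDA needs $N\gg\lambda D$ and $\eta\ll\lambda^{-1/2}$, whereas our estimator, \emph{guarded MILDA}, only needs $N\gg D$ and $\eta\ll1$. The upper bound (Theorem~\ref{thm:main}) and the matching lower bound (Theorem~\ref{thm:lower}) also cover the third priors' counterpart of \eqref{eq:headline}. The identity of \cite{HFB} is the special case $\eta=0$, $N=\infty$. Furthermore, \cite{HFB} matches Fisher's unweighted objective only for balanced classes or proportional class covariances. We remove this restriction at an optimal rate.

The building blocks are known. We use least absolute deviation regression to tolerate wrong labels \cite{KP,PJL}, a small-ball argument \cite{Mendelson}, median-of-means covariance estimation \cite{Depersin}, and a comparison of estimators in the manner of Lepski \cite{Lepski}. The lower bound uses Assouad's method \cite{Tsybakov} and a rare, wide mixture component, a familiar device in robust statistics \cite{BP}. Our contributions are the rates, the estimator that attains them, and the construction that hides the LDA direction in the labels of that component.

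Section~\ref{sec:method} develops the estimator and its guarantee. Section~\ref{sec:sensitivity} studies how sensitive MILDA is, and how sensitive every label-free method must be. Section~\ref{sec:cost} treats the computational cost and Section~\ref{sec:conclusion} concludes.

Vectors are bold. We write $|\cdot|$ for the Euclidean norm, $|\V u|_H^2=\V u^\top H\V u$, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. The relations $\lesssim$ and $\asymp$ hide constant factors, and $\sgn 0=1$.

\section{Guarded MILDA}
\label{sec:method}
We first fix the model and the meaning of an inexact prior. Section~\ref{subsec:prelim} shows how a rough classifier can be turned into an accurate projection. Section~\ref{subsec:framework} obtains such a classifier from each prior and proves the main theorem.

\subsection{Linear Discriminant Analysis and inexact priors}
Let $(\x,y)\in\R^D\times\{\pm1\}$ be random, with $D\geq2$ and $q=\PP(y=1)$. The classes have averages $\mpos\neq\mneg$ and covariances $\Sigma_\pm$. Define $\mb=\E\x$, $\mD=\mpos-\mneg$ and
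\begin{align*}
W&=q\Sigma_++(1-q)\Sigma_-, & \V v&=\sqrt{q(1-q)}\,\mD,\\
T&=W+\V v\V v^\top, & \lambda&=\V v^\top W^{-1}\V v,
\end{align*}
where $W$ is assumed invertible. Let $s$ be $y$ standardised to mean $0$ and variance $1$, and let $\V z=\x-\E[\x\mid y]$. Then
\begin{equation}
\label{eq:model}
\x=\mb+s\V v+\V z,\qquad \E[\V z\mid y]=\V 0,
\end{equation}
so $W$ and $T$ are the covariances of $\V z$ and $\x$. As in \cite{HFB}, the LDA vector is $\w^*=W^{-1}\V v$. It maximises the Fisher ratio $(\w^\top\V v)^2/\w^\top W\w$, and we call the maximum $\lambda$ the \emph{separation}.

For a positive definite $H$, let $\sin_H(\w,\w')=\min_{t}|\w-t\w'|_H/|\w|_H$, with value $1$ if either vector is zero. This is the sine of the angle between two lines, and it satisfies the triangle inequality. The \emph{loss} of a projection is
\begin{equation*}
L(\w)=1-\frac{(\w^\top\V v)^2}{\lambda\,\w^\top W\w}=\sin_W^2(\w,\w^*).
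\end{equation*}
The quantity $1-L$ is the normalised output signal-to-noise ratio of \cite{RMB}. We describe the tails of the classes by
\begin{equation*}
K_k=\sup_{\V u\neq\V 0}\|\V u^\top\V z\|_k\big/\|\V u^\top\V z\|_2\in[1,\infty],\qquad k\geq2.
\end{equation*}
Our only further assumptions are
\begin{equation}
\label{eq:assume}
0<q_0\leq q\leq1-q_0,\qquad K_4\leq K.
\end{equation}
The classes may be skewed, multimodal or discrete, and they may differ from each other in shape.

We observe $N$ independent copies of $\x$. The value $N=\infty$ means that the distribution of $\x$ is given, in which case sample averages are expectations and all sampling errors below vanish. We also have one of the following \emph{priors of accuracy $\eta$}, where $\beta\neq0$ is unknown:
\begin{enumerate}
\item a vector $\V m$ with $|\V m-\mpos|_{T^{-1}}\leq\eta|\mpos-\mb|_{T^{-1}}$;
\item a vector $\V d$ with $|\beta\V d-\mD|_{T^{-1}}\leq\eta|\mD|_{T^{-1}}$;
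\item a matrix $S\succ0$ with $(1-\eta)W\preceq\beta S\preceq(1+\eta)W$.
\end{enumerate}
These conditions, the loss and our estimators respect invertible affine changes of the features. We may therefore choose coordinates freely in the proofs.

Fix a failure probability $\alpha\in(0,1)$. In this section, constants $c,C>0$ depend only on $(q_0,K,\alpha)$ and may change between lines. We assume throughout it that $N\geq CD$ and $\eta\leq c$. An event is \emph{likely} if suitable constants make its failure probability smaller than any prescribed fraction of $\alpha$. We only intersect a fixed number of such events. The data are split into four batches of size $n=\lfloor N/4\rfloor$, and $P_n$ is the average over the batch in use.

\subsection{Preliminaries to guarded MILDA}
\label{subsec:prelim}
Unlabelled data reveal $T$ and not $W$. It is therefore convenient to work with $A(\w)=\sin_T^2(\w,\w^*)$.

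\begin{lemma}
\label{lem:angle}
For every $\w$,
\begin{equation}
\label{eq:angle}
L(\w)=\frac{(1+\lambda)A(\w)}{1+\lambda A(\w)}\leq(1+\lambda)A(\w).
\end{equation}
\end{lemma}
\begin{proof}
Write $\w=t\w^*+\V u\neq\V 0$ with $\V u^\top\V v=0$. Since $W\w^*=\V v$ and $T\w^*=(1+\lambda)\V v$, the two terms are orthogonal in both metrics, and $|\V u|_T=|\V u|_W$. Hence
\begin{equation*}
L=\frac{|\V u|_W^2}{|\V u|_W^2+t^2\lambda},\qquad A=\frac{|\V u|_W^2}{|\V u|_W^2+t^2\lambda(1+\lambda)},
\end{equation*}
which gives \eqref{eq:angle}. For $\w=\V 0$, both quantities equal $1$.
\end{proof}

Let $\mathcal F$ be the space of affine functions of $\x$. The entries of $\bph=(1,T^{-1/2}(\x-\mb))$ form an orthonormal basis of $\mathcal F$ in $L^2$. By \eqref{eq:model}, a function $f\in\mathcal F$ with slope $\w$ is the orthogonal sum $f(\mb)+(\w^\top\V v)s+\w^\top\V z$. Since $\sqrt{q_0}\leq ys\leq1/\sqrt{q_0}$, we get
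\begin{equation}
\label{eq:hyper}
\|f\|_k\leq CK_k\|f\|_2\qquad(f\in\mathcal F,\ k\geq2).
\end{equation}
In particular, $\|f\|_4\leq\kappa\|f\|_2$ with $\kappa=CK$.

We need two members of $\mathcal F$ whose slopes are proportional to $\w^*$. The first is $f^\circ$, normalised by $f^\circ(\bm\mu_\pm)=\pm1$. It satisfies
\begin{equation}
\label{eq:xi}
f^\circ=y+\xi,\quad \xi=\frac{2\w^{*\top}\V z}{\w^{*\top}\mD},\quad\|\xi\|_k\leq\frac{K_k}{\sqrt\lambda},
\end{equation}
because $\|\xi\|_2^2=4q(1-q)/\lambda$. The second is the $L^2$ projection $f^*$ of $y$ on $\mathcal F$, whose slope is a multiple of $T^{-1}\V v$. As $f^\circ-f^*$ is the projection of $\xi$, \eqref{eq:hyper} and \eqref{eq:xi} give
\begin{equation}
\label{eq:fstar}
\|f^*-y\|_k\leq CK_k/\sqrt\lambda.
\end{equation}
The variance of $f^*$ is $4q(1-q)\lambda/(1+\lambda)$, which is at least $q_0$ if $\lambda\geq1$. In that case, every $f\in\mathcal F$ with slope $\w$ satisfies
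\begin{equation}
\label{eq:slope}
A(\w)\leq\|f-f^*\|_2^2/q_0.
\end{equation}

\begin{lemma}
\label{lem:uniform}
There is a constant $p_0>0$ with the following property. If $a(\x,y)\in\{\pm1\}$ is a fixed function with $\PP(a=-1)\leq p_0$, then it is likely that
\begin{equation*}
P_n(a|f|)\geq c\|f\|_2\quad\text{for all }f\in\mathcal F.
\end{equation*}
It is also likely that $P_nf^2\geq c^2\|f\|_2^2$ for all $f\in\mathcal F$.
\end{lemma}
\begin{proof}
Let $\|f\|_2=1$. H\"older's inequality gives $1\leq\|f\|_1^{2/3}\|f\|_4^{4/3}$, so $\|f\|_1\geq\kappa^{-2}$. For small $p_0$, it also gives
\begin{equation*}
\E(a|f|)\geq\kappa^{-2}-2\kappa p_0^{3/4}\geq\kappa^{-2}/2.
\end{equation*}
Symmetrising with independent signs $r_i$ costs a factor $2$. Removing the $1$-Lipschitz maps $t\mapsto a_i|t|$ by the contraction principle \cite[Thm.~4.12]{LT} costs another. Thus
\begin{align*}
\E\sup_{\|f\|_2=1}\big|(P_n-\E)(a|f|)\big|&\leq4\,\E\Big|\frac1n\sum_ir_i\bph(\x_i)\Big|\\
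&\leq4\sqrt{(D+1)/n}.
\end{align*}
Markov's inequality and $N\geq CD$ prove the first claim. For the second, take $a\equiv1$ and use $P_nf^2\geq(P_n|f|)^2$.
\end{proof}

Least squares would pass a constant fraction of wrong pseudo-labels on as a constant bias, which \eqref{eq:angle} then amplifies. A single absolute deviation fit avoids this.

\begin{lemma}
\label{lem:lad}
Let $\tilde y(\x)\in\{\pm1\}$ be fixed, with $\PP(\tilde y\neq y)\leq p_0$, and let $f_1$ minimise $P_n|\tilde y-f|$ over $\mathcal F$. It is likely that
\begin{equation}
\label{eq:f1}
\|f_1-y\|_k\leq CK_k/\sqrt\lambda\quad\text{for all }k\geq2.
\end{equation}
\end{lemma}
\begin{proof}
Put $g=f_1-f^\circ$. The difference $|\tilde y-f_1|-|\tilde y-f^\circ|$ is always at least $-|g|$. Where $\tilde y=y$, it equals $|\xi+g|-|\xi|\geq|g|-2|\xi|$. The optimality of $f_1$ therefore implies
\begin{equation*}
P_n(y\tilde y\,|g|)\leq2P_n|\xi|.
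\end{equation*}
Apply Lemma~\ref{lem:uniform} with $a=y\tilde y$ on the left, and Markov's inequality on the right. This gives $\|g\|_2\lesssim\lambda^{-1/2}$. Since $f_1-y=g+\xi$, the claim follows from \eqref{eq:hyper} and \eqref{eq:xi}.
\end{proof}

The fit $f_1$ need not have a small loss, but its signs are rarely wrong. The next lemma shows that LDA trained on these signs only pays the extra term
\begin{equation}
\label{eq:B}
B=\inf_{k\geq4}\ \lambda^2\left(C_1K_k^2/\lambda\right)^k,
\end{equation}
where $C_1$ is a sufficiently large constant.

\begin{lemma}
\label{lem:ls}
Let $\lambda\geq1$, let $f_1$ be fixed and satisfy \eqref{eq:f1}, and put $\hat y=\sgn f_1$. Let $f_2$ minimise $P_n(\hat y-f)^2$ over $\mathcal F$, with slope $\w_2$. It is likely that
\begin{equation*}
(1+\lambda)A(\w_2)\lesssim D/N+B.
\end{equation*}
\end{lemma}
\begin{proof}
Put $g=f_2-f^*$ and $\V U=(\hat y-f^*)\bph$. The normal equations give $P_ng^2=P_n[(\hat y-f^*)g]\leq\|g\|_2|P_n\V U|$. By Lemma~\ref{lem:uniform}, $\|g\|_2\lesssim|P_n\V U|$.

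A wrong sign forces $|f_1-y|\geq1$, so
\begin{equation}
\label{eq:pointwise}
|\hat y-y|\leq2|f_1-y|^j\quad\text{for every }j\geq1.
\end{equation}
Taking $j=1$ and using \eqref{eq:fstar}, we get $\|\hat y-f^*\|_4\lesssim\lambda^{-1/2}$. The Cauchy--Schwarz inequality for each entry of $\V U$ then yields
\begin{equation}
\label{eq:variance}
\E|P_n\V U-\E\V U|^2\leq\frac{D+1}n\kappa^2\|\hat y-f^*\|_4^2\lesssim\frac D{\lambda N}.
\end{equation}
Next, $y-f^*$ is orthogonal to $\mathcal F$. Taking $j=k-1$ in \eqref{eq:pointwise}, and using H\"older's inequality and \eqref{eq:hyper}, we get
\begin{align}
|\E\V U|&=\sup_{f\in\mathcal F,\,\|f\|_2=1}\E[(\hat y-y)f]\nonumber\\
&\lesssim K_k\big(CK_k/\sqrt\lambda\big)^{k-1}\triangleq b_k.\label{eq:bias}
\end{align}
The constants do not depend on $k$, and $\lambda\inf_{k\geq4}b_k^2\leq B$ for large $C_1$. By Markov's inequality, it is likely that $\lambda\|g\|_2^2\lesssim D/N+B$. Now apply \eqref{eq:slope}.
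\end{proof}

With $\hat y=y$, the bias \eqref{eq:bias} vanishes. The same proof thus shows that supervised LDA has loss $\lesssim D/N$ for $\lambda\geq1$.

\subsection{The guarded MILDA framework}
\label{subsec:framework}
Algorithm~\ref{alg} starts from the MILDA vector $\w_0$ and refines it by the two fits above. It then \emph{guards} against their bias: the refined vector is kept only if it stays within a multiple of the uncertainty $R$ of $\w_0$. Table~\ref{tab} lists $\w_0$ and $R$, together with a bound $L_0$ on the order of $L(\w_0)$. There, $\bar\x$ is the average of the first batch and $C_R$ is a large constant. In cases 1 and 2, $\hat T$ is the sample covariance of that batch. In case 3, it is the robust estimate defined in the next proof.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|l|l|l}
\textbf{Known} & \textbf{Initial vector} $\w_0$ & \textbf{Squared radius} $R^2$ & \textbf{Initial loss bound} $L_0$\\
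\hline
1) Class average $\V m$ & $\hat T^{-1}(\V m-\bar\x)$ & $C_R(\eta^2+\frac DN)$ & $(1+\lambda)\big(\eta^2+(1+\frac1\lambda)\frac DN\big)$\\
2) Direction $\V d$ & $\hat T^{-1}\V d$ & $C_R(\eta^2+\frac DN)$ & $(1+\lambda)\big(\eta^2+\frac DN\big)$\\
3) Covariance $S$ & top eigenvector of $S^{-1}\hat T$ & $\frac{C_R}{\ell}(\eta^2+\frac D{\ell N})$ & $(1+\frac1\lambda)^2\big(\eta^2+\frac D{(1+\lambda)N}\big)$
\end{tabular}
\caption{The first step for each prior. Here $\ell$ is the ratio of the largest to the smallest eigenvalue of $S^{-1}\hat T$.}
\label{tab}
\end{table*}

\begin{algorithm}[t]
\caption{Guarded MILDA (step $j$ uses batch $j$)}
\label{alg}
\KwData{$N$ unlabelled samples, a prior of accuracy $\eta$}
\KwResult{Projection vector $\hat\w$}
Compute $\bar\x$, $\w_0$ and $R$ as in Table~\ref{tab}\;
$f_1\leftarrow\argmin_{f\in\mathcal F}P_n|\sgn(\w_0^\top(\x-\bar\x))-f|$\;
$\w_2\leftarrow$ slope of $\argmin_{f\in\mathcal F}P_n(\sgn f_1-f)^2$\;
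Compute the sample covariance $\tilde T$. Return $\w_2$ if $\sin_{\tilde T}(\w_0,\w_2)\leq4R$, and $\w_0$ otherwise\;
\end{algorithm}

\begin{lemma}
\label{lem:pilot}
For each prior, it is likely that
\begin{align}
&(1+\lambda)\big(A(\w_0)+R^2\big)\lesssim L_0,\label{eq:pilot1}\\
&A(\w_0)\leq R^2\lesssim\eta^2+D/N\quad\text{if }\lambda\geq1.\label{eq:pilot2}
\end{align}
\end{lemma}
\begin{proof}
\emph{1) A class average is known.} Choose coordinates with $\mb=\V 0$ and $T=I$, and put $\V t=\mpos$, which is proportional to $\w^*$. Then
\begin{equation*}
\w_0-\V t=\hat T^{-1}\big[(\V m-\V t)-\bar\x+(I-\hat T)\V t\big].
\end{equation*}
Lemma~\ref{lem:uniform}, applied to the functions $\V u^\top(\x-\bar\x)$, gives $\hat T\succeq c^2I$. Furthermore, $\hat T=P_n\x\x^\top-\bar\x\bar\x^\top$, where
\begin{equation*}
\E|\bar\x|^2=\frac Dn,\qquad\E|(P_n\x\x^\top-I)\V t|^2\leq\kappa^4\frac Dn|\V t|^2.
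\end{equation*}
Finally, $|\V m-\V t|\leq\eta|\V t|$ and $|\V t|^2\geq q_0|\V v|^2=q_0\lambda/(1+\lambda)$. It is therefore likely that
\begin{equation*}
A(\w_0)\leq\frac{|\w_0-\V t|^2}{|\V t|^2}\lesssim\eta^2+\Big(1+\frac1\lambda\Big)\frac DN.
\end{equation*}
Both claims follow for large $C_R$.

\emph{2) The direction is known.} Rescale $\V d$ so that $\beta=1$, and repeat the argument with $\V t=\mD$ and with $\V d$ in place of $\V m$. The separate term $\bar\x$ is absent, so $A(\w_0)\lesssim\eta^2+D/N$.

\emph{3) The covariance is known.} We first construct $\hat T$ for which it is likely that
\begin{equation}
\label{eq:relative}
(1-\rho)T\preceq\hat T\preceq(1+\rho)T,\qquad\rho=C\sqrt{D/N}.
\end{equation}
Pair the samples and form the differences $(\x-\x')/\sqrt2$, which are centred with covariance $T$. Divide these into $J\asymp D$ equal blocks, with second-moment matrices $T_1,\dots,T_J$. By Chebyshev's inequality, for each $\V u\neq\V 0$, the ratio $\V u^\top T_j\V u/\V u^\top T\V u$ differs from $1$ by $\rho/3$ or more with probability at most $1/16$.

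We use two facts from \cite[Sec.~2]{Depersin}. The sets of matrices $\{H:\V u^\top H\V u\geq0\}$, $\V u\in\R^D$, have VC dimension $O(D)$. Also, suppose that each set in a class has probability at most $1/16$, and that $J$ exceeds a universal multiple of its VC dimension. Then, with probability at least $1-e^{-J/128}$, no set contains more than a quarter of $J$ independent points. Apply this to the matrices $T_j-(1+\rho/3)T$, and then to $(1-\rho/3)T-T_j$. It is thus likely that $H=T$ satisfies
\begin{equation*}
\big|\med_j\V u^\top T_j\V u-\V u^\top H\V u\big|\leq\tfrac\rho3\,\V u^\top H\V u\quad\text{for all }\V u.
\end{equation*}
Let $\hat T$ be any symmetric $H$ with this property. Comparing the two solutions gives \eqref{eq:relative}, since $\rho\leq1$.

Now choose coordinates with $W=I$ and $\V v=\sqrt\lambda\,\V e_1$, and rescale $S$ so that $S=I+F$ with $\|F\|_{\rm op}\leq\eta$. The extreme eigenvalues of $S^{-1}\hat T$ are $\nu=(1+\lambda)(1+O(\rho+\eta))$ and $1+O(\rho+\eta)$. Hence $\ell\asymp1+\lambda$. Write $\w_0=(w_1,\w')$ with unit norm, so that $L(\w_0)=|\w'|^2$. By \eqref{eq:relative}, the last $D-1$ rows of $\hat T\w_0=\nu(I+F)\w_0$ give
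\begin{equation*}
\nu|\w'|\leq\rho\sqrt{1+\lambda}+(1+\rho)|\w'|+\nu\eta.
\end{equation*}
After dividing by $\nu$, this becomes
\begin{equation*}
\frac{\lambda-C(\rho+\eta)}{1+\lambda}\,|\w'|\leq\frac{C\rho}{\sqrt{1+\lambda}}+\eta.
\end{equation*}
If $\lambda\geq2C(\rho+\eta)$, we obtain $L(\w_0)\lesssim L_0$. Otherwise $\lambda\leq1$ and $L_0\gtrsim1$, so the same bound is trivial. In particular, $L(\w_0)\leq1/2$ when $\lambda\geq1$. Inverting \eqref{eq:angle} gives $A=L/(1+\lambda(1-L))$, so $(1+\lambda)A(\w_0)\leq2L(\w_0)$ for every $\lambda$. Lastly, $(1+\lambda)R^2/C_R\asymp\eta^2+D/((1+\lambda)N)$. This expression is at most $L_0$, and at least $L_0/4$ when $\lambda\geq1$. Both claims follow.
\end{proof}

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:assume}, $N\geq CD$, and that one of the three priors is known with accuracy $\eta\leq c$. For every $\lambda>0$, with probability at least $1-\alpha$, Algorithm~\ref{alg} returns a vector with
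\begin{equation}
\label{eq:main}
L(\hat\w)\leq C\min\left\{L_0,\ \frac DN+B\right\},
\end{equation}
where $L_0$ is given in Table~\ref{tab} and $B$ in \eqref{eq:B}. All constants depend only on $(q_0,K,\alpha)$.
\end{theorem}
\begin{proof}
At each step we condition on the earlier batches.

\emph{The first bound.} The span of $\w_0$ and $\w_2$ has dimension at most two and does not depend on the fourth batch. Chebyshev's inequality, in a $T$-orthonormal basis of this span, makes it likely that $T/2\preceq\tilde T\preceq2T$ on it. Then $\sin_{\tilde T}(\w_0,\w_2)$ and $\sin_T(\w_0,\w_2)$ differ by at most a factor $2$. Whichever vector is returned, the triangle inequality gives $\sqrt{A(\hat\w)}\leq\sqrt{A(\w_0)}+8R$. By \eqref{eq:angle} and \eqref{eq:pilot1}, $L(\hat\w)\lesssim L_0$.

\emph{The second bound.} If $\lambda\leq C_1$, then $B\geq1$ and there is nothing to prove. We may thus assume that $\lambda$ exceeds a large constant. The function $t(\x)=\w_0^\top(\x-\mb)/|\w_0|_T$ has mean $0$ and variance $1$, and
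\begin{equation*}
(\E[ts])^2=(1-A(\w_0))\frac\lambda{1+\lambda}\geq1-A(\w_0)-\frac1\lambda.
\end{equation*}
Renaming the classes changes none of $A$, $L$ and $B$, so assume $\E[ts]\geq0$. Then
\begin{equation*}
\|t-s\|_2^2=2-2\E[ts]\leq2\big(A(\w_0)+1/\lambda\big).
\end{equation*}
It is likely that $|t(\bar\x)|\leq|\bar\x-\mb|_{T^{-1}}\leq\sqrt{q_0}/2$. As $ys\geq\sqrt{q_0}$, the pseudo-label $\tilde y=\sgn(t(\x)-t(\bar\x))$ of step 2 can then only be wrong if $|t-s|\geq\sqrt{q_0}/2$. By \eqref{eq:pilot2},
\begin{equation*}
\PP(\tilde y\neq y)\leq\frac8{q_0}\Big(A(\w_0)+\frac1\lambda\Big)\leq p_0
\end{equation*}
once $\eta$, $D/N$ and $1/\lambda$ are below suitable constants. Lemmas~\ref{lem:lad} and~\ref{lem:ls} now give $(1+\lambda)A(\w_2)\lesssim D/N+B$.

If step 4 rejects $\w_2$, then $\sin_T(\w_0,\w_2)>2R$. Together with \eqref{eq:pilot2}, this implies $\sqrt{A(\w_2)}>R\geq\sqrt{A(\w_0)}$. So $A(\hat\w)\leq A(\w_2)$ in either case, and \eqref{eq:angle} completes the proof.
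\end{proof}

The algorithm uses neither $\lambda$ nor $k$, and the bounds $(\eta,q_0,K)$ only set $R$ and the covariance estimate of case 3. The same estimator therefore covers all of the following situations.
\begin{itemize}
\item \emph{Exact prior.} Let $(\x,y)$ be uniform on a finite dataset, for which \eqref{eq:assume} holds with some $q_0$ and $K$. Processing the whole dataset corresponds to $N=\infty$. For $\eta=0$ we get $L_0=0$ and $\hat\w\propto\w^*$. This is the result of \cite{HFB}.
\item \emph{Exact recovery from an inexact prior.} On such a dataset, $K_k\leq\max_i|\V z_i|_{W^{-1}}$ for all $k$. If $\lambda>C_1\max_i|\V z_i|_{W^{-1}}^2$, then $B=0$, and $\hat\w\propto\w^*$ for every $\eta\leq c$.
\item \emph{Finitely many moments.} If $K_k$ is bounded for some $k\geq4$, then $B\lesssim\lambda^{2-k}$, with a constant that also depends on $k$ and on that bound.
\item \emph{Sub-Gaussian classes.} Suppose that $K_k\leq K\sqrt k$ for all $k$. For large $\lambda$, the choice $k=\lambda/(eC_1K^2)$ gives $B\leq\lambda^2e^{-k}$. As $L\leq1$, we can replace $B$ in \eqref{eq:main} by $e^{-c\lambda}$ for all $\lambda$.
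\end{itemize}

\subsection{Imbalanced and heteroscedastic classes}
Fisher's unweighted objective, as formulated in \cite{HFB}, uses $W_F=(\Sigma_++\Sigma_-)/2$ in place of $W$. Its loss is $L_F(\w)=\sin^2_{W_F}(\w,W_F^{-1}\mD)$. This equals $L(\w)$ if $q=1/2$ or $\Sigma_+\propto\Sigma_-$, but not in general. To target it, weight each squared residual in step 3 by $\hat\omega_{\hat y}$, where $\hat\omega_\pm=1/(2P_n1\{\hat y=\pm1\})$. Return the resulting slope $\w_F$ and omit step 4.

\begin{theorem}
\label{thm:fisher}
Under the assumptions of Theorem~\ref{thm:main}, $L_F(\w_F)\lesssim D/N+B$ with probability at least $1-\alpha$.
\end{theorem}
\begin{proof}
As before, we may assume that $\lambda$ is large and that $f_1$ satisfies \eqref{eq:f1}. Reweight the classes by $\omega_\pm=1/(2\PP(y=\pm1))\asymp1$. The reweighted distribution is balanced. It has within-class covariance $W_F$, separation $\asymp\lambda$, and an $L^2$ norm equivalent to the original one. Let $f^b$ be the projection of $y$ on $\mathcal F$ for this distribution. The argument for \eqref{eq:fstar} applies to $f^b$, so $Z=|f_1-y|+|f^b-y|$ satisfies $\|Z\|_k\leq CK_k/\sqrt\lambda$. Define
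\begin{equation*}
\V U_\pm(y')=1\{y'=\pm1\}\,(\pm1-f^b)\,\bph.
\end{equation*}
Then $\sum_\pm\omega_\pm\E\V U_\pm(y)=\V 0$ and $|\E\V U_\pm(y)|\leq\|y-f^b\|_2\lesssim\lambda^{-1/2}$.

The scalar factor of $\V U_\pm(\hat y)$ is at most $2Z$ in absolute value. That of $\V U_\pm(\hat y)-\V U_\pm(y)$ vanishes unless $\hat y\neq y$. In that case $Z\geq1$, so it is at most $2Z\leq2Z^{k-1}$. As in \eqref{eq:variance} and \eqref{eq:bias}, it is likely that
\begin{equation*}
|P_n\V U_\pm(\hat y)-\E\V U_\pm(y)|\lesssim\sqrt{D/(\lambda N)}+\inf_{k\geq4}b_k\triangleq\Delta.
\end{equation*}
Next, $p=\PP(\hat y\neq y)$ is at most $\E Z^2\lesssim1/\lambda$, which is small, and at most $\E Z^{k-1}\leq b_k$. It is thus likely that $|\hat\omega_\pm-\omega_\pm|\lesssim p+N^{-1/2}$. Combining these bounds gives
\begin{equation*}
\Big|\sum_\pm\hat\omega_\pm P_n\V U_\pm(\hat y)\Big|\lesssim\Delta+\frac{p+N^{-1/2}}{\sqrt\lambda}\lesssim\Delta.
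\end{equation*}
Since $\hat\omega_\pm\geq1/2$, the weighted normal equations and Lemma~\ref{lem:uniform} place the fitted function within $C\Delta$ of $f^b$ in $L^2$. Applying \eqref{eq:angle} and \eqref{eq:slope} to the reweighted distribution yields $L_F(\w_F)\lesssim\lambda\Delta^2\lesssim D/N+B$.
\end{proof}

\section{Sensitivity to sampling and prior errors}
\label{sec:sensitivity}
We first verify that MILDA does incur the first term of \eqref{eq:headline}. We then show that the rates of Section~\ref{sec:method} cannot be improved by any method, whatever its running time. Throughout this section, $\lambda\geq1$.

\subsection{Sensitivity of MILDA}
In cases 1 and 2 with $N=\infty$, some prior of accuracy $\eta$ gives $A(\w_0)=\eta^2$. By \eqref{eq:angle}, MILDA then has loss $\asymp\min\{1,\lambda\eta^2\}$. Sampling noise has the same effect. The following lemma is a binary-signal form of the phenomenon studied in \cite{Boroson,FPB}.

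\begin{lemma}
\label{lem:milda}
Let the classes be balanced with distributions $\mathcal N(\pm\sqrt\lambda\,\V e_1,I)$, and let $N\geq CD$. With an exact prior of type 1 or 2, MILDA applied to all $N$ samples has loss $\gtrsim\min\{1,\lambda D/N\}$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $\V u\in\R^N$ hold the first feature and let the standard Gaussian matrix $G$ hold the others. Suppose that a projector $Q$ of rank $N-1$ and a vector $\V t$ are independent of $G$. Then $|G^\top Q\V t|^2/|Q\V t|^2$ is $\chi^2_{D-1}$-distributed, and it is likely that $\|G\|_{\rm op}^2\lesssim N$. So it is likely that
\begin{equation}
\label{eq:chi}
|(G^\top QG)^{-1}G^\top Q\V t|\gtrsim\sqrt D\,|Q\V t|/N.
\end{equation}

In case 2, MILDA returns a multiple of $(1,-\V b)$, where $\V b$ is the slope of the regression of $\V u$ on $G$ with an intercept. This is the vector in \eqref{eq:chi} when $\V t=\V u$ and $Q$ annihilates the all-ones vector $\V 1$. Chebyshev's inequality gives $|Q\V u|^2\gtrsim\lambda N$.

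In case 1, shift the data so that $\mpos=\V 0$. MILDA returns a multiple of $(\hat T+\bar\x\bar\x^\top)^{-1}\bar\x=(w_1,\w')$, the coefficients of the regression of $\V 1$ on $(\V u,G)$. Here $\w'$ is the vector in \eqref{eq:chi} when $\V t=\V 1$ and $Q$ annihilates $\V u$. Since $(\E u_i)^2/\E u_i^2=\lambda/(1+2\lambda)\leq1/2$, Chebyshev's inequality gives $|Q\V 1|^2\gtrsim N$. The fitted values have mean square at most $1$, so Lemma~\ref{lem:uniform} gives $\lambda w_1^2\lesssim1$.

In both cases, the tangent of the angle with $\V e_1$ is $\gtrsim\sqrt{\lambda D/N}$, which proves the claim.
\end{proof}

For example, if $\lambda\geq N/D$ in this model, then MILDA has a loss of constant order, while guarded MILDA has loss $O(D/N)$.

\subsection{Sensitivity of every label-free method}
\begin{theorem}
\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following holds. Fix one of the three types of prior, and let $\lambda\geq1$, $k\geq4$, $2\leq D\leq N\leq\infty$ and $0\leq\eta\leq1/2$. For every estimator $\hat\w$ based on the prior and $N$ unlabelled samples, there is a distribution with $q=1/2$, $\Sigma_+=\Sigma_-$, separation in $[\lambda/2,2\lambda]$ and $K_k\leq C_0\sqrt k$, together with a prior of accuracy $\eta$, such that
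\begin{equation*}
L(\hat\w)\geq c_0\min\left\{L_0,\ \frac DN+\lambda^{2-k}\right\}
\end{equation*}
with probability at least $1/4$. If $K_k\leq C_0\sqrt k$ is required for all $k\geq4$, the same holds with $e^{-2\lambda}$ in place of $\lambda^{2-k}$.
\end{theorem}

The idea is to add a rare component between the classes. Its features are spherically symmetric in $D-1$ coordinates, so unlabelled data cannot reveal which direction governs its labels.

\begin{proof}
\emph{1) The family.} Let $c$ be a small absolute constant. Take parameters $p,M,\varepsilon,\gamma,\psi\geq0$ with
\begin{gather*}
p\lambda\leq c,\qquad1\leq M\leq\sqrt\lambda,\\
\varepsilon^2+\gamma^2\leq cD/N,\qquad\psi\leq pM/2.
\end{gather*}
Put $a=1/(1-p)$ and define $\tau>0$ by $\lambda(a-1)+(1-p)\tau^2=1$. Let $r$ be a uniform sign, $h\sim\mathcal N(0,1)$ and $\V g\sim\mathcal N(\V 0,I_{D-1})$, all independent. Fix a unit vector $\bth\in\R^{D-1}$. With probability $1-p$, draw from the \emph{core}:
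\begin{equation*}
y=r,\quad\x=\big(\sqrt\lambda\,ar+\tau h,\ \V g+(a\varepsilon r+\gamma h)\bth\big).
\end{equation*}
With probability $p$, draw from the \emph{halo}:
\begin{equation*}
\x=(0,M\V g),\quad\E[y\mid\V g]=-\sqrt{\frac\pi2}\,\frac\psi{pM}\sgn(\bth^\top\V g).
\end{equation*}
The last expression lies in $[-1,1]$, so it defines a random label. The joint law is invariant under $(\x,y)\mapsto(-\x,-y)$. Hence $q=1/2$, $\bm\mu_\pm=\pm\V v$ and $\Sigma_\pm=W$. Computing $\V v=\E[y\x]$ and $W=\E[\x\x^\top]-\V v\V v^\top$ gives
\begin{equation*}
\V v=\begin{bmatrix}\sqrt\lambda\\(\varepsilon-\psi)\bth\end{bmatrix},\quad
W=\begin{bmatrix}1&\sigma\bth^\top\\\sigma\bth&bI+\chi\bth\bth^\top\end{bmatrix},
\end{equation*}
where
\begin{align*}
\sigma&=\sqrt\lambda\,\big((a-1)\varepsilon+\psi\big)+(1-p)\tau\gamma,\\
b&=1-p+pM^2,\\
\chi&=a\varepsilon^2+(1-p)\gamma^2-(\varepsilon-\psi)^2.
\end{align*}
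Since $\sqrt\lambda\,\psi\leq p\lambda$, we have $\|W-I\|_{\rm op}=O(\sqrt c)$. For small $c$, it follows that $I/2\preceq W\preceq2I$ and that the separation lies in $[\lambda/2,2\lambda]$. The LDA vector is proportional to $\w_{\bth}=(1,\zeta\bth)$, where
\begin{equation*}
\zeta=\frac{\varepsilon-\psi-\sigma\sqrt\lambda}{(b+\chi)\sqrt\lambda-\sigma(\varepsilon-\psi)}.
\end{equation*}
In particular, $|\zeta|\leq1$ and $|\zeta|\asymp|\sigma-(\varepsilon-\psi)/\sqrt\lambda|$.

\emph{2) The moments.} On the core, a unit projection of $\V z=\x-y\V v$ is a Gaussian of variance $O(1)$ plus a term of size $O(1)$. On the halo, it is a Gaussian of variance at most $M^2$ plus a term of size $O(\sqrt\lambda)$. Thus
\begin{equation*}
K_k\lesssim\sqrt k+p^{1/k}\big(\sqrt\lambda+M\sqrt k\big).
\end{equation*}
Whenever $p>0$ below, we take $(p,M)=(c\lambda^{-k/2},\sqrt\lambda)$ for the first statement and $(p,M)=(ce^{-\lambda},1)$ for the second. The required moment bounds follow, using $e^{-\lambda/k}\sqrt\lambda\leq\sqrt k$ in the second case. The quantity $B_0=\lambda p^2M^2$ equals $c^2\lambda^{2-k}$ and $c^2\lambda e^{-2\lambda}$, respectively.

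\emph{3) The direction $\bth$ cannot be learned.} Let $\bth$ be uniform on $\{\pm(D-1)^{-1/2}\}^{D-1}$, and suppose that one prior is valid for all $\bth$. Given the component, $r$ and $h$, the law of $\x$ depends on $\bth$ only through a Gaussian shift in the core. If $\bth$ and $\bth'$ differ in one entry, the Kullback--Leibler divergence between the two unlabelled samples is therefore at most
\begin{equation*}
\tfrac N2(1-p)(a^2\varepsilon^2+\gamma^2)|\bth-\bth'|^2\leq8c.
\end{equation*}
By Pinsker's inequality, their total variation distance is at most $1/5$. For $N=\infty$, we have $\varepsilon=\gamma=0$ and the laws coincide. Any estimate $\hat\bth$ thus gets each entry wrong with probability at least $2/5$. Consequently, with probability at least $1/4$, at least a fifth of the entries are wrong, and $|\hat\bth-\bth|^2\geq4/5$.

Choose $\hat\bth$ to minimise $\sin_I(\hat\w,\w_{\hat\bth})$, so that $\sin_I(\hat\w,\w_{\bth})\geq\frac12\sin_I(\w_{\hat\bth},\w_{\bth})$. Since $\sin^2\geq1-\cos$ for angles up to $\pi/2$,
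\begin{equation*}
\sin_I^2(\w_{\hat\bth},\w_{\bth})\geq\frac{\zeta^2|\hat\bth-\bth|^2}{2(1+\zeta^2)}.
\end{equation*}
Also, $\sin_W\geq\frac12\sin_I$. So for some $\bth$, we have $L(\hat\w)\geq\zeta^2/80$ with probability at least $1/4$.

\emph{4) Priors 1 and 2.} Supply $\V m=\V d=\sqrt\lambda\,\V e_1$ and consider three choices.
\begin{itemize}
\item Take $p=\varepsilon=\psi=0$ and $\gamma^2=cD/N$. The prior is exact, and $\zeta^2\asymp D/N$.
\item Take $\gamma=0$ and $\varepsilon^2=\psi^2=c\min\{D/N,p^2M^2\}$. The halo cancels the shift of the core, so the prior is again exact. Now $\sigma=\sqrt\lambda\,a\psi$ and $\zeta^2\asymp\min\{\lambda D/N,B_0\}$.
\item Take $\varepsilon=\gamma=0$ and $\psi^2=c\min\{\eta^2,p^2M^2\}$. Then $T=\diag(1+\lambda,bI)$ with $b\geq1$, so the prior has accuracy $\sqrt2\,\psi\leq\eta$. Here $\zeta^2\asymp\min\{\lambda\eta^2,B_0\}$.
\end{itemize}
As $L_0\asymp\lambda\eta^2+\lambda D/N$, the largest of these three values is $\gtrsim\min\{L_0,D/N+B_0\}$.

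\emph{5) Prior 3.} Supply $S=\diag(1,bI)$ and consider three choices.
\begin{itemize}
\item Take $p=\gamma=\psi=0$ and $\varepsilon^2=cD/N$. Then $S=W$ and $\zeta^2\asymp D/(\lambda N)$.
\item Take $p=\varepsilon=\psi=0$ and $\gamma^2=c\min\{\eta^2,D/N\}$. Then $\zeta^2\asymp\min\{\eta^2,D/N\}$.
\item Take $\varepsilon=\gamma=0$ and $\psi^2=c\min\{\eta^2/\lambda,p^2M^2\}$. Then $\zeta^2\asymp\min\{\eta^2,B_0\}$.
\end{itemize}
In the last two choices, $\|S-W\|_{\rm op}\leq|\sigma|+|\chi|\leq2\sqrt c\,\eta$, so $S$ has accuracy $\eta$. As $L_0\asymp\eta^2+D/(\lambda N)$, the largest value is again $\gtrsim\min\{L_0,D/N+B_0\}$.
\end{proof}

For the unweighted objective, the term $\lambda^{2-k}$ remains even with exact priors and unlimited data.

\begin{theorem}
\label{thm:fisherlower}
For priors 1 and 2, the first statement of Theorem~\ref{thm:lower} holds with the conclusion $L_F(\hat\w)\geq c_0(D/N+\lambda^{2-k})$, even for $\eta=0$, if $q\in\{1/4,1/2\}$ and $\Sigma_+\neq\Sigma_-$ are allowed.
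\end{theorem}
\begin{proof}
The first choice in part 4 above has $L_F=L$ and gives the term $D/N$. For the other term, keep $p=c\lambda^{-k/2}$ and $a=1/(1-p)$. In the core, let $\PP(y=1)=1/4$ and $\x=\sqrt\lambda\,as\,\V e_1+(h,\V g)$. In the halo, let $\x=\sqrt\lambda\,(h,\V g)$ and
\begin{equation*}
\PP(y=1\mid h,\V g)=\tfrac14\big(1+\theta\sgn(hg_1)\big),\qquad\theta=\pm1.
\end{equation*}
This probability is almost surely even in $(h,\V g)$. Both values of $\theta$ therefore give the same law of $\x$, the same $q=1/4$, and the same class averages, with $\V v=\sqrt\lambda\,\V e_1$. Moreover, $\|W-I\|_{\rm op}=O(c)$, and $K_k\lesssim\sqrt k$ as before.

The only off-diagonal entries of $\Sigma_+$ and $\Sigma_-$ are in positions $(1,2)$ and $(2,1)$. They equal $2\theta p\lambda/\pi$ and $-2\theta p\lambda/(3\pi)$, respectively. The diagonals do not depend on $\theta$. Hence $W_F$, whose eigenvalues are $\asymp1$, has off-diagonal entry $2\theta p\lambda/(3\pi)$. It follows that $W_F^{-1}\mD\propto\V e_1-\theta\zeta\V e_2$ with $\zeta\asymp p\lambda$. The estimator has the same law for both signs. For one of them, its loss is $\gtrsim(p\lambda)^2=c^2\lambda^{2-k}$ with probability at least $1/2$.
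\end{proof}

\subsection{The price of missing labels}
Theorems~\ref{thm:main} and~\ref{thm:lower} match for all three priors. We summarise their consequence for priors 1 and 2. The \emph{minimax loss} is the smallest loss that some estimator guarantees with probability $0.9$ over a class of distributions. The bounds defining the class are fixed, with the moment bounds at least $C_0\sqrt k$, and the constants may depend on them and on $k$.

\begin{corollary}
\label{cor:price}
Let $t=\eta^2+D/N>0$ be below a small constant, and let $K_k$ be bounded for some $k\geq4$. For priors 1 and 2, the minimax loss over separations in $[\lambda/2,2\lambda]$ has the order \eqref{eq:headline}. Over all separations of at least $1$, it is
\begin{equation*}
\asymp t^{(k-2)/(k-1)}.
\end{equation*}
For sub-Gaussian classes, the latter becomes $\asymp t\log(1/t)$.
\end{corollary}
\begin{proof}
The first claim combines the two theorems. For the second, $D/N\leq t$ and $\min\{\lambda t,\lambda^{2-k}\}\leq t^{(k-2)/(k-1)}$, with equality at $\lambda=t^{-1/(k-1)}$. For the third, $\min\{\lambda t,e^{-c\lambda}\}\lesssim t\log(1/t)$, and the lower bound follows with $\lambda=\frac14\log(1/t)$.
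\end{proof}

With an exact prior, missing labels thus cost only a logarithm for sub-Gaussian classes. With four moments, they change the rate from $D/N$ to $(D/N)^{2/3}$. By Lemma~\ref{lem:milda}, the corresponding worst-case loss of MILDA does not tend to zero at all.

\section{Computational cost}
\label{sec:cost}
For priors 1 and 2, steps 1, 3 and 4 of Algorithm~\ref{alg} take $\mathcal O(ND^2+D^3)$ operations, like LDA. Step 2 is one linear program with $\mathcal O(N)$ variables and constraints. The optimal rates are therefore reached in polynomial time, with two rounds of pseudo-labelling.

For prior 3, any estimate satisfying \eqref{eq:relative} can be used. For sub-Gaussian classes, the sample covariance does so \cite[Thm.~4.7.1]{Vershynin}, and the cost is the same as above. Under \eqref{eq:assume} alone we used a median of block covariances, for which we do not claim a polynomial running time.

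\section{Conclusion \& Future Work}
\label{sec:conclusion}
We have extended the MILDA identity to finite samples and inexact priors. For priors on the class averages, guarded MILDA reduces the required sample size from order $\lambda D$ to order $D$, and it tolerates a constant prior error instead of one of order $\lambda^{-1/2}$. Under a bounded $k$-th moment and for $\lambda\geq1$, its loss is minimax optimal for each of the three priors. A weighted version is optimal for Fisher's unweighted objective with the first two priors.

Some questions remain. Our lower bounds do not cover $\lambda<1$, and we have not optimised the dependence on the class imbalance or the confidence level. The guard needs an upper bound on $\eta$, although the bound $D/N+B$ for $\w_2$ does not rely on the guard. Finally, the results are theoretical, and a practical choice of $C_R$ calls for a numerical study.

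\end{document}
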